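# Nonlinear (γ,δ)-Reduced Models with Fewer States than Outputs: The Exact Exponent of Accuracy versus Driving Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online model order reduction, a driving input keeps a reduced order model (ROM) close to the full order model (FOM), and the energy of this input is charged with a weight $\eta$. If the FOM has $p$ independently reachable outputs, a linear ROM of order $r<p$ has an error that no amount of driving removes. We ask what a nonlinear ROM can do. Consider a stable, output-controllable linear FOM, and ROMs with a $1$-Lipschitz output map and a fixed gain from their inputs to their state velocity. For $1\le r<p$, we prove that the optimal value of $\gamma+\delta$ is $\eta^{\theta+o(1)}$ as $\eta\to0$, where
$$\theta=\max\Big\{\frac{r}{p+1},\ \frac{r-1}{p-1}\Big\}.$$
Thus one state suffices for any accuracy, and the price in driving effort changes form at $p=2r-1$. The lower bound holds even if the driving input knows the future. The upper bound is attained by a causal driving law with memory that reads only samples of the output of the FOM.

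## I. Introduction

A reduced model that runs alongside a physical system can be corrected while it runs. Its accuracy then has two sources: the states that it retains and the corrections that it receives. This work determines the rate at which corrections can replace states when there are fewer states than outputs.

### A. Literature Review

1. **Online reduction.** Pirastehzad, van der Schaft and Besselink [2] introduced $(\gamma,\delta)$-similarity of linear systems. Bajaj, Beck and Gupta [1] used it to define a ROM steered by a driving input, and proposed minimizing $\gamma+\delta$. Both works treat linear models and name nonlinear systems as a future direction.

2. **Nonlinear output maps.** Nonlinear decoders are used in model reduction to overcome the limits of linear subspaces [3]. Their static approximation power is measured by manifold widths [4], stable manifold widths [5] and Lipschitz widths [6]. In particular, it is shown in [6] that one parameter approximates any compact set arbitrarily well if the Lipschitz constant may grow. A recent study of accuracy against decoder sensitivity is [7]. These results concern representing points, and do not bound the cost of moving between representations.

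3. **Lifting paths and wiring graphs.** A Lipschitz map between Euclidean spaces that lifts all paths exactly, with bounded stretching, cannot raise dimension [8]. Kolmogorov and Barzdin [9] showed that a graph of bounded degree with $H$ vertices can be wired in a three-dimensional cube of side $O(\sqrt H)$. In $\mathbb R^r$, $r\ge3$, the optimal side is of order $H^{1/(r-1)}$; see Gromov and Guth [10] and the appendix by Guth and Portnoy in [11]. We use their idea of counting wires through a cross-section, and a local form of the wiring theorem.

### B. Motivation

The output of a linear ROM of order $r$ lies in a fixed subspace of dimension at most $r$. A nonlinear output map can fold $\mathbb R^r$ so that it nearly fills $\mathbb R^p$. Folding is of limited use if the reduced state must be a continuous function of the full state, because of the Borsuk–Ulam theorem [4].

Similarity imposes no such requirement. The driving input may carry the reduced state from one fold to another, provided that it pays for the energy spent and for the output error incurred on the way. The framework of [1] therefore leads to a quantitative question: *how accurate can a nonlinear ROM of order $r<p$ be at a given price $\eta$ of driving?*

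### C. Contributions

For a stable, output-controllable FOM, for $1\le r<p$, and for ROMs normalized as in Definition 1, we establish the following.

1. If the output map is differentiable at the origin, then $\delta$ is bounded below independently of $\eta$.
2. Every ROM satisfies $\delta\ge\eta^{\theta+o(1)}$. Covering arguments of the kind used for widths give only the exponent $r/p$, which is strictly larger than $\theta$.
3. There is a ROM with $\gamma+\delta\le\eta^{\theta-o(1)}$. Neither this ROM nor its causal driving law depends on the matrices of the FOM.

We know of no earlier matching bounds for this trade-off. Section II states the problem and Section III the main result. Section IV proves the lower bound, and Sections V and VI prove the upper bound. Section VII concludes.

*Notation:* $\|\cdot\|$ is the norm of $\mathcal L_2[0,\infty)$ and $|\cdot|$ is the Euclidean norm. For labels, and throughout Section VI and the Appendix, $|\cdot|$ is the maximum norm. We put $k=p-r$. The constants $c,C>0$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

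## II. Preliminaries and Problem Statement

### A. Preliminaries

The FOM is
$$\Sigma^n:\quad \dot x_1=A_1x_1+B_1u_1+E_1d_1,\qquad y_1=C_1x_1\in\mathbb R^p,\qquad x_1(0)=0 .$$

**Assumption 1.** $A_1$ is Hurwitz and $[\,C_1B_1\ \ C_1A_1B_1\ \cdots\ C_1A_1^{n-1}B_1\,]$ has rank $p$.

The ROM, with driving input $d_2$, is
$$\Sigma^r:\quad \dot x_2=f(x_2,u_2,d_2),\qquad y_2=h(x_2),\qquad x_2(0)=0\in\mathbb R^r .$$
The weight $\eta$ has a meaning only after the units of $x_2$ and $d_2$ are fixed. To this end, fix any $\Lambda\ge1$.

**Definition 1.** $\Sigma^r$ is *admissible* if $h$ is $1$-Lipschitz, $h(0)=0$, and for all $u_2,d_2\in\mathcal L_2$ the state equation has a unique locally absolutely continuous solution, which satisfies $\|\dot x_2\|\le\Lambda(\|u_2\|+\|d_2\|)$.

For example, the equation $\dot x_2=-x_2+d_2$ meets the last requirement, since $\|\dot x_2\|^2+\|x_2\|^2=\|d_2\|^2$.

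**Definition 2.** $\Sigma^r$ is a *$(\gamma,\delta)$-ROM of $\Sigma^n$ with weight $\eta>0$* if there is $\mu>0$ with the following property. For all $u_1,u_2,d_1\in\mathcal L_2$, there is $d_2\in\mathcal L_2$ such that
$$\|y_1-y_2\|^2+\eta\|d_2\|^2\le\gamma\|u_1-u_2\|^2+\delta\big(\|u_1\|^2+\|u_2\|^2\big)+\mu\|d_1\|^2. \tag{1}$$

This is the similarity inequality of [1], [2]. We omit their arbitrarily small slack in $\delta$ and $\mu$, which does not affect infima.

We use three classical facts.

* **(F1)** For $p\ge2$, there is a Lipschitz surjection $\sigma:(\mathbb R/2\mathbb Z)^{p-1}\to S^{p-1}$ such that, given $\xi$ and $\omega\in S^{p-1}$, some $\xi'$ satisfies $\sigma(\xi')=\omega$ and $|\xi-\xi'|\le C|\sigma(\xi)-\omega|$. This is Zorich's construction [12]: map a cube onto a hemisphere by a bi-Lipschitz map and extend by reflections.
* **(F2)** Every permutation of $\{1,\dots,S\}^m$ is a product of $2m-1$ permutations, each of which alters only one fixed coordinate [13].
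* **(F3)** There is a surjection $[0,1]\to[0,1]^m$ that is Hölder continuous with exponent $1/m$ [14].

### B. Problem Statement

**Problem 1.** Let $v_r(\eta)$ be the infimum of $\gamma+\delta$ over all admissible $(\gamma,\delta)$-ROMs of order $r$ with weight $\eta$. For $r<p$, determine the rate at which $v_r(\eta)$ decays as $\eta\to0$, if it decays at all.

## III. The Optimal Exponent

**Theorem III.1.** *Suppose that Assumption 1 holds and $1\le r<p$. Let $\theta=\max\{r/(p+1),(r-1)/(p-1)\}$. For every $\zeta>0$ and all sufficiently small $\eta$, the following hold.*

1. *Every admissible $(\gamma,\delta)$-ROM of order $r$ with weight $\eta$ has $\delta\ge\eta^{\theta+\zeta}$, whatever $\gamma$ and $\mu$ are.*
2. *Some admissible ROM $\dot x_2=-x_2+d_2$, $y_2=h(x_2)$ of order $r$ satisfies (1) with $\gamma+\delta+\mu\le\eta^{\theta-\zeta}$. Its driving input is a causal function of periodic samples of $y_1$. The map $h$ and the driving law depend only on $p,r,\eta,\zeta$.*

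*Consequently, $\log v_r(\eta)/\log\eta\to\theta$ as $\eta\to0$.*

For example, if $p=7$, the orders $r=1,\dots,6$ give $\theta=\frac18,\frac14,\frac38,\frac12,\frac23,\frac56$. In the proofs we work with
$$\alpha=\frac1\theta-1=\begin{cases}(k+1)/r,&k\ge r-1,\\ k/(r-1),&k<r-1.\end{cases}$$
In these terms, an error gain $\varepsilon$ requires an effort gain $\varepsilon^{-\alpha+o(1)}$.

We first introduce a test input. By Assumption 1, we can steer the FOM from rest to a state with any prescribed output at time $1$, and back to rest at time $2$. Hence there is a bounded matrix-valued input $U$, supported in $[0,2]$, whose $p\times p$ output response $Y$ is Lipschitz, is supported in $[0,2]$, and satisfies $Y(1)=I$. Fix $\tau\in(0,1)$ such that $Y(t)-I$ has operator norm at most $1/2$ on $[1,1+\tau]$.

The next result shows that the output map in Theorem III.1 must be nonsmooth.

**Proposition III.2.** *Suppose that Assumption 1 holds and $r<p$. There is $c>0$, depending only on the FOM, such that every admissible $(\gamma,\delta)$-ROM with $h$ differentiable at $0$ has $\delta\ge c$, for every weight $\eta>0$.*

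*Proof.* Take a unit vector $\omega$ orthogonal to the range of $Dh(0)$. Apply $u_1=u_2=\lambda U\omega$ and $d_1=0$, and let $\lambda\downarrow0$. By (1) and admissibility, $x_2=O(\lambda)$ uniformly on $[0,2]$. Thus $\omega^\top y_2=o(\lambda)$ there, while $\omega^\top y_1\ge\lambda/2$ on $[1,1+\tau]$. Dividing (1) by $\lambda^2$ gives $\tau/4\le2\delta\|U\omega\|^2$. ∎

## IV. Lower Bound on the Error

The argument has two ingredients. The reduced state must travel far, since the image of a small ball misses most outputs. While it travels, it crosses hyperplane sections whose images the output of the FOM is unlikely to approach. To cover driving inputs that know the future, we make these statements hold simultaneously at all relevant locations and scales.

*Proof of Theorem III.1, part 1.* We may assume $\theta+\zeta<1$. If the claim fails, then, after increasing $\delta$, there are ROMs with $\delta=\eta^{\theta+\zeta}$ for arbitrarily small $\eta$. Put $\varepsilon=\sqrt\delta$ and $\beta=(\theta+\zeta)^{-1}-1\in(0,\alpha)$. Taking $u_1=u_2=u$ and $d_1=0$, we obtain for every $u$ a path $z=x_2$ with $z(0)=0$ and
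$$\|y_1-h(z)\|\le C\varepsilon\|u\|,\qquad \|\dot z\|\le C\varepsilon^{-\beta}\|u\|. \tag{2}$$
Constants in this proof are independent of $\varepsilon$ and of the ROM.

Fix $0<\nu<k/r$ with $(r+2)\nu<\alpha-\beta$. Define the scales
$$R_j=\varepsilon^{-k/r+\nu-j\nu}\ge1,\qquad j=0,\dots,J,$$
where $J\ge1$ is a fixed integer for which $R_J\ge\varepsilon^{-\beta-1}$.

**Step 1: a random input.** Let $\xi_1,\dots,\xi_T$ be independent and uniform in the unit ball of $\mathbb R^p$. Set
$$u(t)=\sum_{i=1}^TU(t-i\tau)\xi_i,\qquad I_i=[1+i\tau,\,1+(i+1)\tau].$$
There is an integer $m$, depending only on $\tau$, such that the restrictions of $y_1$ to blocks $I_i$ whose indices are congruent modulo $m$ are independent. Choose an integer $K$ with $\nu K/m>r(\beta+1)$, and take $T=K^{J+1}$. Then $T$ is a constant, $\|u\|\le C$, and $y_1$ is $C$-Lipschitz.

For $t\in I_i$, the vector $y_1(t)$ is the sum of $Y(t-i\tau)\xi_i$ and an independent term. It therefore has density at most $C$. Sampling $I_i$ with mesh $s$ gives, for all $y\in\mathbb R^p$ and $s>0$,
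$$\Pr\big(\operatorname{dist}(y,y_1(I_i))\le s\big)\le Cs^{p-1}. \tag{3}$$

**Step 2: exceptional blocks.** For $o\in\mathbb Z^r$ with $|o|\le\varepsilon^{-\beta-1}$ and for $-1\le j<J$, let $B_{o,j}$ be the ball with center $o$ and radius $(T+r)R_{j+1}$. We define when a block is *lucky* for this ball.

First let $j=-1$. By (2), there is a constant $C_*$ such that the output error is at most $C_*\varepsilon$ during at least half of every block. Call a block lucky if $y_1$ is within $C_*\varepsilon$ of $h(B_{o,-1})$ during at least half of it. This image is covered by $C(R_0/\varepsilon)^r$ balls of radius $\varepsilon$. By the density bound and Markov's inequality, a block is lucky with probability at most $CR_0^r\varepsilon^{k}\le C\varepsilon^\nu$.

Now let $j\ge0$, and put
$$s_j=\big(\varepsilon^{2\nu}R_{j+1}^{1-r}\big)^{1/k}\le1.$$
Call a section $B_{o,j}\cap\{z_l=b\}$ *cheap* in block $i$ if $y_1(I_i)$ comes within $s_j$ of its image under $h$. That image is covered by $C(R_{j+1}/s_j)^{r-1}$ balls of radius $s_j$. By (3), the section is cheap with probability at most $CR_{j+1}^{r-1}s_j^k=C\varepsilon^{2\nu}$.

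Call the block lucky if, for some coordinate $l$, the cheap levels $b$ have measure at least $R_j/(2r)$. Their expected measure is at most $C\varepsilon^{2\nu}R_{j+1}=C\varepsilon^\nu R_j$. Again, a block is lucky with probability at most $C\varepsilon^\nu$.

Among any $K$ blocks, at least $K/m$ are independent. The probability that some ball has $K$ lucky blocks is therefore at most $C\varepsilon^{-r(\beta+1)+\nu K/m}$, which is less than $1$ for small $\varepsilon$. Fix an input for which no ball has $K$ lucky blocks, and a path $z$ satisfying (2).

**Step 3: choosing a scale.** On $[0,1+(T+1)\tau]$ we have $|z|\le C\varepsilon^{-\beta}$. Give block $i$ the class $-1$ if $\operatorname{diam}z(I_i)<R_0$, and the class $j$ if $R_j\le\operatorname{diam}z(I_i)<R_{j+1}$. There are $J+1$ classes.

In some run of consecutive blocks, the largest class occurs at least $K$ times. Indeed, if the highest class occurs fewer than $K$ times among $K^{J+1}$ blocks, its removal leaves a run of $K^J$ blocks, and we continue by induction.

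Let $j$ be the largest class in such a run. During the run, $z$ stays in one ball $B_{o,j}$. Hence some block $I_i$ of class $j$ in the run is not lucky for this ball. The choice of $C_*$ rules out $j=-1$.

On $I_i$, some coordinate of $z$ therefore covers an interval of length $R_j/r$. It passes through levels that are not cheap and have total measure at least $R_j/(2r)$. At these levels the output error exceeds $s_j$. By (2) and the Cauchy–Schwarz inequality,
$$\frac{s_jR_j}{2r}\le\int_{I_i}|y_1-h(z)|\,|\dot z|\,dt\le C\varepsilon^{1-\beta}.$$
Substituting $s_j$ yields
$$\varepsilon^{(r+1)\nu/k}R_j^{\,1-(r-1)/k}\le C\varepsilon^{1-\beta},\qquad R_0\le R_j\le C\varepsilon^{-\beta}.$$
Use the lower bound on $R_j$ if $k\ge r-1$, and the upper bound otherwise. Letting $\varepsilon\to0$ gives $\beta\ge\alpha-(r+2)\nu$ in both cases. This contradicts the choice of $\nu$. ∎

## V. From Layouts to Reduced Models

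We reduce the upper bound to a geometric construction. Outputs will be quantized in logarithmic polar coordinates, with *labels* in
$$\mathbb L_N=\mathbb Z\times(\mathbb Z/2N\mathbb Z)^{p-1}.$$
An *automaton of resolution $N$* is a set of modes $q$ with labels $a(q)\in\mathbb L_N$, where each label belongs to at least one and at most $C$ modes. For each mode $q$ and each signed coordinate vector $e$, there is a *move* from $q$ to a mode with label $a(q)+e$. The label of a move is that of its destination.

**Definition 3.** An *$(N,s,V)$-layout* in $\mathbb R^r$, with $1\le s\le N$, consists of:

* an automaton of resolution $N$ and a width $W$ with $N\le W\le CNV$;
* a *site* $P(q)\in\mathbb R^r$ for each mode;
* for each move, a polygonal *route* between the corresponding sites, with a continuous *tolerance* $w\ge s$ along it.

The *cost* of a move is $\int w\,|dz|$ over its route. The *marks* are the triples $(P(q),a(q),1)$, and the triples $(z,a,w(z))$ with $z$ on the route of a move with label $a$. We require:

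* **(L1)** Every mark $(z,a,w)$ satisfies $|z-(Wa_1/N,0,\dots,0)|\le CW$.
* **(L2)** Any two marks satisfy $|a-a'|\le C(|z-z'|+w+w')$.
* **(L3)** Any $\ell$ consecutive moves cost at most $CV(\ell+\min\{N,s^2\})$.

**Lemma 1.** *Given an $(N,s,V)$-layout, there are a $1$-Lipschitz map $h$ with $h(0)=0$ and a causal rule with the following property. To each locally absolutely continuous $y$ with $y(0)=0$ and $y,\dot y\in\mathcal L_2$, the rule assigns a locally absolutely continuous path $x$ with $x(0)=0$ such that*
$$N^2\|y-h(x)\|^2+V^{-2}\big(\|x\|^2+\|\dot x\|^2\big)\le C\big(\|y\|^2+\|\dot y\|^2\big). \tag{4}$$
*The rule uses only the samples $y(i/N)$. The constant depends only on $p$, $r$ and the constants of the layout.*

*Proof.* **Step 1: the output map.** With $\sigma$ from (F1), define, also for real $a$,
$$Z(a)=e^{a_1/N}\sigma(a_2/N,\dots,a_p/N),\qquad \Psi(z)=N^{-1}e^{z_1/W}(W,z_2,\dots,z_r).$$
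For a mark, put $A=|Z(a)|$. By (L1), $A\asymp e^{z_1/W}$ and $|\Psi(z)|\asymp AW/N$, and $D\Psi(z)$ has norm at most $CA/N$. For two marks,
$$|Z(a)-Z(a')|\le C\max\{A,A'\}\min\{1,|a-a'|/N\},$$
$$|\Psi(z)-\Psi(z')|\ge c\max\{A,A'\}\min\{W,|z-z'|\}/N.$$
To see the second inequality, assume $z_1\ge z_1'$. The first component of $\Psi$ controls the first coordinate. For $l\ge2$,
$$N^{-1}e^{z_1/W}|z_l-z_l'|\le|\Psi_l(z)-\Psi_l(z')|+C|\Psi_1(z)-\Psi_1(z')|.$$

If $|z-z'|\le W$, then $A\asymp A'$ and we apply (L2). Otherwise we use $W\ge N$. In both cases, for a suitable constant $C_0$,
$$|Z(a)-Z(a')|\le C_0\big(|\Psi(z)-\Psi(z')|+Aw/N+A'w'/N\big). \tag{5}$$
Following McShane's extension formula [15], set
$$h_l(x)=\inf_{\text{marks}}\big\{Z_l(a)+C_0|x-\Psi(z)|+C_0Aw/N\big\},\qquad l=1,\dots,p.$$
By (5), $h$ is finite and $C$-Lipschitz, and at every mark
$$|h(\Psi(z))-Z(a)|\le CAw/N. \tag{6}$$
Truncate each component of $h$ at $\pm C'N|x|/W$, where $C'$ is large enough that $A\le C'N|\Psi(z)|/W$ at all marks. This preserves (6) and the Lipschitz bound, and gives
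$$|h(x)|\le CN|x|/W. \tag{7}$$

**Step 2: the rule.** Write
$$\bar y_i=y(i/N),\qquad \Delta_i=|\bar y_i-\bar y_{i-1}|,\qquad G_i=|\bar y_i|^2/N+N\Delta_i^2.$$
The Cauchy–Schwarz inequality gives $\sum_iG_i\le C(\|y\|^2+\|\dot y\|^2)$. It also shows that the signal equal to $\bar y_i$ on $[i/N,(i+1)/N)$ differs from $y$ by at most $\|\dot y\|/N$ in $\mathcal L_2$. We may therefore measure the error against this signal.

Set $x=0$ on $[0,1/N]$. Step $i\ge1$ occupies $[i/N,(i+1)/N]$. If $\bar y_i=0$, it ends at $x=0$. Otherwise it ends at $\Psi(P(q_i))$, where the label of $q_i$ is within distance $1$ of a preimage of $\bar y_i$ under $Z$. There are two kinds of steps.

The step is a *restart* if $\bar y_{i-1}=0$ or $\Delta_i>|\bar y_{i-1}|/2$. In this case choose any suitable endpoint, and move $x$ to it along a segment at constant speed. Both samples have size at most $3\Delta_i$, so $|x|\le CW\Delta_i/N$ throughout. By (7), over this step,
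$$N^2\!\int|h(x)-\bar y_i|^2+V^{-2}\!\int\big(|x|^2+|\dot x|^2\big)\le CG_i. \tag{8}$$

Otherwise the step is *regular*. By (F1), a suitable $q_i$ is reached from $q_{i-1}$ in
$$\ell_i\le C(1+N\Delta_i/|\bar y_i|)\le CN$$
moves. Along them $A\asymp|\bar y_i|$. Let $K_i$ be their total cost. Put $x=\Psi(z)$, and traverse the routes with speed
$$|\dot z|=\lambda_iw(z),\qquad \lambda_i=N\max\{V,K_i/s^2\}.$$
Thus the state moves fastest where the output is least accurate. The traversal takes time at most $K_i/(\lambda_is^2)\le1/N$, and the state then waits at the new site.

During the traversal, $\int w^2dt=K_i/\lambda_i$ and $\int|\dot z|^2dt=\lambda_iK_i$. By (6), the error is at most $C|\bar y_i|(w+\ell_i)/N$ while moving and $C|\bar y_i|/N$ while waiting. Moreover, (L3) implies
$$K_i^2/s^2\le C(VK_i+V^2\ell_i^2),$$
as is seen by separating the cases $\ell_i\le s^2$ and $\ell_i>s^2$. Hence, for a regular step, the left side of (8) is at most
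$$C\frac{|\bar y_i|^2}{N}\Big((1+\ell_i)^2+\frac{K_i}{V}\Big)\le CG_i+C\frac{|\bar y_i|^2K_i}{NV}. \tag{9}$$

**Step 3: summation.** Cut the moves of each maximal run of regular steps into groups of $N$, the last of which may be shorter. By (L3), a group costs at most $CNV$. The amplitude $A$ varies by a bounded factor over two consecutive groups. A group therefore contributes at most $CA^2$ to the sum of the last terms in (9).

For the first group in a run, $A^2\le CG_{i_0}$, where $i_0$ is the preceding restart. For any other group, $A^2$ is at most $C/N$ times the sum of the squared amplitudes over the preceding group. These groups contribute in total at most $C\sum_i|\bar y_i|^2\ell_i/N\le C\sum_iG_i$.

This proves (4). Rescaling $x$ by a constant makes $h$ $1$-Lipschitz. ∎

The next result is proved in Section VI.

**Theorem V.1.** *Let $1\le r<p$ and let $J\ge1$ be an integer. There is an unbounded increasing sequence of resolutions $N$, with bounded successive ratios, that admit $(N,s,V)$-layouts in $\mathbb R^r$ with $V\le CN^{\alpha+(p+2)/J}$. All constants depend only on $p,r,J$.*

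*Proof of Theorem III.1, part 2.* Put $\alpha'=\alpha+(p+2)/J$, with $J$ so large that $1/(1+\alpha')>\theta-\zeta$. Choose a layout with $N\asymp\eta^{-1/(2+2\alpha')}$. Apply Lemma 1 to $y=y_1$, and set $d_2=\dot x+x$, so that $x_2=x$. Since $A_1$ is Hurwitz, $\|y_1\|^2+\|\dot y_1\|^2\le C(\|u_1\|^2+\|d_1\|^2)$. Therefore
$$\|y_1-y_2\|^2+\eta\|d_2\|^2\le C(N^{-2}+\eta V^2)\big(\|u_1\|^2+\|d_1\|^2\big),$$
and $N^{-2}+\eta V^2\le C\eta^{1/(1+\alpha')}$. Since $\gamma>0$ is arbitrary, the claim follows. ∎

## VI. Construction of the Layouts

The constructions have $J$ levels, with an integer ratio $b$ between consecutive levels. Constants may depend on $p,r,J$, but not on $b$. For $r\ge2$, the resolutions in Theorem V.1 are obtained by letting $b=2,3,\dots$.

### A. Orders $r\ge3$ and $r=1$

A *wiring* of an automaton of resolution $M$, with parameters $(W,L)$, places its modes in $\mathbb Z^r$ and draws each move as a lattice walk, called a wire. We require:

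* **(W1)** Each wire has length between $L$ and $CL$. Each lattice point is visited at most $C$ times in total.
* **(W2)** A point $z$ on a wire with label $a$ satisfies $|z-(Wa_1/M,0,\dots,0)|\le CW$.
* **(W3)** Points $z,z'$ on wires with labels $a,a'$ satisfy $|a-a'|\le C(1+b|z-z'|)$.

For each positive integer $L$ there is a *basic wiring* with $M=1$ and $W=L$. It has one mode for each label, placed at $(La_1,0,\dots,0)$. A move that changes $a_1$ follows the first axis. Any other move goes a distance $L$ along that axis and returns.

**Subdivision.** Given a wiring and an integer $1\le g\le L$, we build an automaton of resolution $gM$. The purpose is to spread the traversal of a long wire over many short moves.

Let $F_j=\{v\in[0,g]^p:v_j=0\}$. A new mode is a triple $(\omega,j,v)$. Here $\omega$ is a string of between $1$ and $2p$ consecutive old moves, $1\le j\le p$, and $v\in\mathbb Z^p$ has *depth* $\operatorname{dist}(v,F_j)<g$. The label of the mode is $g\,a(\omega)+v$, where $a(\omega)$ is the label at the end of $\omega$. Every new label has at least one and at most $C$ modes.

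The move in direction $e$ leads to $(\omega,j,v+e)$ if $v+e$ has depth less than $g$. Otherwise $v+e$ has depth exactly $g$. We can then write
$$v+e=gm+v',\qquad 0\ne m\in\{-1,0,1,2\}^p,\qquad v'\in F_{j'}$$
for some $j'$. In this case the move leads to $(\omega',j',v')$, where $\omega'$ is a string with displacement $m$ that starts at the end of $\omega$.

Divide the concatenated wires of $\omega$ into $g$ consecutive *windows*, numbered $0,\dots,g-1$, with integer lengths between $L/(2g)$ and $CL/g$. Place each mode of depth $i$ at the start of window $i$. A move that preserves the depth and the string is drawn along this window and back. Every other move is drawn along the single window between its endpoints. This includes a change of string, since the end of $\omega$ is the start of $\omega'$. We call these the *preliminary walks*.

For fixed $(\omega,j,i)$, the vectors $v$ of depth $i$ lie in at most $2p$ axis-parallel hyperplanes inside $[-g,2g]^p$. Each old move belongs to at most $C$ strings. Consequently, the preliminary walks visit each lattice point at most $Cg^{p-1}$ times. By (W3), points on them satisfy
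$$|a-a'|\le Cg(1+b|z-z'|), \tag{10}$$
where $a,a'$ now denote the new labels.

To separate the walks, we use a local form of the wiring theorem of [9]–[11]. Its proof is given in the Appendix.

**Lemma 2.** *Let $r\ge3$. Suppose that a countable graph of bounded degree, without isolated vertices, is drawn in $\mathbb Z^r$ by lattice walks of positive length, and that no point is visited more than $H$ times. Then there are an integer $Q$ with $4H^{1/(r-1)}\le Q\le CH^{1/(r-1)}$ and a new lattice drawing such that:*

1. *each new walk lies within $Q/4$ of the old walk dilated by $Q$, and its length is between $Q/2$ and $CQ$ times the old length;*
2. *no point is visited more than $C$ times, and two walks meet only if their edges share a vertex.*

*The constant depends only on $r$ and the degree bound.*

**Lemma 3.** *Let $r\ge3$, $\kappa=k/(r-1)$ and $M=b^J$. There is a wiring of resolution $M$ with $L=bM^\kappa$ and $ML\le W\le CML$.*

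*Proof.* Start from the basic wiring with $L=b$. Subdivide with $g=b$, and apply Lemma 2 with $H=Cb^{p-1}$, so that $4b^{1+\kappa}\le Q\le Cb^{1+\kappa}$. Properties (W1) and (W2) hold with the new parameters $(QW,\,b^\kappa L)$.

To check (W3), note that lattice walks at distance less than $1$ meet. Consider points $z,z'$ on new wires.

* If $|z-z'|<1$, the two moves share a mode, so $|a-a'|\le2$.
* If $1\le|z-z'|<Q/2$, the preliminary walks meet, so (10) gives $|a-a'|\le Cb$.
* If $|z-z'|\ge Q/2$, the preliminary walks are within $2|z-z'|/Q$ of each other. Since $Q\ge b$, (10) gives $|a-a'|\le Cb|z-z'|$.

Thus we again have a wiring. Performing this operation $J$ times proves the lemma. ∎

The finest level is treated differently. We separate only its sites, and allow its routes to overlap.

**Lemma 4.** *Let $1\le r<p$. Suppose that a wiring of resolution $M$ has $ML\le W\le CML$. For every positive integer $s$ with $s^k\le L$, there is an $(sM,\,s,\,bLs)$-layout.*

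*Proof.* Subdivide with $g=s$. Since $r\le p-1$, the modes with given $(\omega,j)$ and given depth can be partitioned into at most $Cs^{k-1}$ *patches*, in each of which only $r$ coordinates of $v$ vary. Their window has length at least $s^{k-1}/2$. Distribute the patches evenly along the window. By (W1), each lattice point receives at most $C$ patches.

Dilate the wiring by $T=C'bs$, with $C'$ a large constant. Place each patch assigned to $z$ isometrically within distance $Cs$ of $Tz$, keeping distinct patches at least $s$ apart. This defines the sites.

The route of a move goes from its first site to the associated point $Tz$, follows at most two dilated windows, and ends at the second site. Its length is at most $CTL/s\le CbL$. Give it the constant tolerance $s$. Then (L3) holds with $V=bLs$. Property (W2) gives (L1) with width $TW$, which lies between $sM$ and $CsMV$.

Every mark is within $Cs$ of a dilated old wire whose label, multiplied by $s$, is within $Cs$ of the label of the mark. By (W3), any two marks therefore satisfy
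$$|a-a'|\le Cs\Big(1+b\,\frac{|z-z'|+Cs}{T}\Big)\le C(|z-z'|+s).$$
This proves (L2) if one of the marks belongs to a route, or if the marks are sites in different patches. Within one patch, (L2) follows from the isometric placement. ∎

*Proof of Theorem V.1 for $r\ne2$.* If $r=1$, apply Lemma 4 to the basic wiring with $b=1$, $L=N^k$ and $s=N$. This gives $V=N^{k+1}=N^\alpha$.

If $r\ge3$, apply Lemma 4 to the wiring of Lemma 3. For $k<r-1$, take $s=1$. Then $N=M$ and $V=b^2N^{k/(r-1)}$. For $k\ge r-1$, take $s=\lfloor M^{1/(r-1)}\rfloor$. Then $s^k\le L$, $N\asymp M^{r/(r-1)}$ and $V\le Cb^2N^{(k+1)/r}$. In both cases $b\le N^{1/J}$, which proves the claim. ∎

### B. Order $r=2$

In the plane, wires cannot avoid each other. We instead let all routes through a junction pass through a single point, and spread them apart between junctions.

*Proof of Theorem V.1 for $r=2$.* Here $p\ge3$ and $\alpha=(p-1)/2$. Put $N=b^J$, $s=\sqrt N$, $t_j=b^j$ for $0\le j\le J$, and $t_{J+1}=N$.

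**Step 1: the automaton.** A mode is a tuple $(c_J,\dots,c_0)$ of elements of $\mathbb L_N$ such that all coordinates of $c_j$ are divisible by $t_j$ and $|c_0-c_j|<t_j$. Its label is $c_0$.

A move changes $c_0$ by $e$. It then replaces each $c_j$ that is at distance $t_j$ from the new label by a nearest point with coordinates divisible by $t_j$. Thus $c_j$ changes at most $1+2\ell/t_j$ times in $\ell$ moves. Whenever it changes, some coordinate of the new label is divisible by $t_j$.

**Step 2: rooms and streets.** Call a prefix $(c_J,\dots,c_j)$ of a mode a *room of level $j$*. For $1\le j\le J$, it has at most $Cb^p$ children. Put $\rho_j=b^{1+p/2}g^j$, where $g$ is a sufficiently large integer with $b^{p/2}\le g\le Cb^{p/2}$. Then
$$b\,t_{j+1}^{p/2}\le\rho_j\le Cb^{1+p/2}t_j^{p/2},\qquad 0\le j\le J. \tag{11}$$

Draw a room of level $j$ as a square of side $\rho_j$. For $j\ge1$, divide it into cells of side $\rho_{j-1}$. Its children occupy cells separated from each other and from the boundary by three empty cells.

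The empty prefix is the room of level $J+1$. Draw it as a strip along the first axis, $C$ cells wide, with cells of side $\rho_J$. Set $W=4\rho_J$. Place its child $c_J$, with the same separation, within $CW$ of $(W(c_J)_1/N,0)$.

The *streets* of a room are the sides of its cells, except the sides of occupied cells. They form a connected network that contains the corners of the children. The site of a mode is a corner of its room of level $0$.

The *diamond* over a segment is the square that has the segment as a diagonal. The diamonds over all streets have disjoint interiors. Indeed, by induction, the diamonds belonging to a child and its descendants lie in the four diamonds over the sides of its cell, and those sides are not streets of the parent.

**Step 3: routes.** Suppose that $j$ is the largest index changed by a move. Join the two sites by passing up through the streets of levels $1,\dots,j+1$ and down again. The total length can be kept below $C\rho_{\min\{j+1,J\}}$. We now displace this path slightly from the streets.

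Consider a street of level $i$, of length $\rho=\rho_{i-1}$. The labels of the moves that use it form a set of diameter at most $Ct_i$, and each has a coordinate divisible by $t_{i-1}$. They therefore lie in at most $Cb$ cubes of dimension $p-1$ and side $Ct_i$.

Parametrize these cubes by (F3) on subintervals of $[0,1/2]$ whose lengths and mutual gaps are at least $c/b$. Choosing a preimage $\varphi(a)$ of each label gives
$$|\varphi(a)-\varphi(a')|\ge\frac cb\Big(\frac{|a-a'|}{t_i}\Big)^{p-1}. \tag{12}$$
At distance $x$ from the nearer end of the street, displace the path with label $a$ by $x\varphi(a)$ to a fixed side of the street. Give it the tolerance
$$w=\min\{N,\ s\rho/x\}\ge s.$$

Traversing one street costs at most $Cs\rho\log N$. By (11), any $\ell$ consecutive moves cost at most
$$Cb^{p+1}s\log N\sum_{j=0}^J\Big(1+\frac{2\ell}{t_j}\Big)t_j^{p/2}\le CV(N+\ell),\qquad V=b^{p+1}N^{(p-1)/2}\log N.$$
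This proves (L3), and $V\le CN^{\alpha+(p+2)/J}$. Property (L1) and the bounds $N\le W\le CNV$ follow from the placement of the rooms and (11).

**Step 4: verification of (L2).** A site belongs to its room of level $0$, and a route mark belongs to the room of its street. Given two marks, let $i$ be the level of the lowest common ancestor of their rooms.

If $i=0$, the labels agree. If $i=J+1$ and $|z-z'|>W$, then (L1) gives $|a-a'|\le C|z-z'|$. In all other cases $|a-a'|\le Ct_i$. If the marks descend from different children, then $|z-z'|\ge\rho_{i-1}\ge t_i$, and (L2) follows.

It remains to consider a mark $(z,a,w)$ on a street of the common ancestor. We may assume $w=s\rho/x<N$.

If the other mark does not belong to this street, it lies outside the open diamond over the street. Then $|z-z'|\ge x/4$, and (11) gives
$$|z-z'|+w\ge\sqrt{s\rho}\ge t_i^{(p+1)/4}\ge t_i.$$

If both marks belong to the street, we may assume $|a-a'|>w$. By (11), $xw^{p-2}\ge s^{p-2}\rho\ge b\,t_i^{p-1}$. Therefore (12) gives
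$$2|z-z'|\ge x|\varphi(a)-\varphi(a')|\ge c\,\frac{xw^{p-2}}{b\,t_i^{p-1}}\,|a-a'|\ge c|a-a'|.$$
This proves (L2). ∎

## VII. Discussion, Conclusion and Future Works

We determined the exponent that relates accuracy to driving effort for admissible ROMs with fewer states than outputs. Under Assumption 1, it depends only on $p$ and $r$. Knowledge of the full state, of the system matrices, or of future inputs cannot improve it.

The ROMs that attain the exponent contain no information about the FOM. A small value of $\gamma+\delta$ is therefore not, by itself, evidence that a nonlinear online model has captured the dynamics. The weight $\eta$ and the normalization of the model must be reported with it.

Our driving law has memory, unlike the static feedback in [1], and this memory is not counted in the order. Definition 2 permits this, and the lower bound holds for any amount of memory. The result is also asymptotic: we have not optimized the constants or determined the factor $\eta^{o(1)}$. Determining this factor, and finding the exponent for static continuous driving laws, are natural next steps.

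## Appendix: Proof of Lemma 2

**Reducing the number of visits to a constant.** Subdivide each edge at every step of its walk. The resulting *links* join nodes at neighboring lattice points, and each lattice point carries at most $H$ nodes. Put $S=\lceil H^{1/(r-1)}\rceil$. Give the nodes at $z$ distinct slots $v\in\{1,\dots,S\}^{r-1}$, and place them at $10Sz+(v,0)$.

The links between $z$ and $z+e_l$ split into at most $C$ matchings. Extend each matching to a permutation of the slots, and factor it by (F2). To realize a factor that alters coordinate $j$, rise from $(v,0)$ to height $v_j$, move in direction $j$ to the new slot, and descend. For one factor, each horizontal line is used at most once and each vertical line at most twice.

After all factors, pass to the neighboring block. If $l<r$, rise to height $v_l$, travel a distance $10S$ in direction $l$, and descend. If $l=r$, travel vertically. Each link now has length at most $CS$ and stays within $S$ of its dilated old position. Every lattice point is visited at most $C$ times.

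**Removing intersections.** Subdivide again at every step, and number the at most $C$ nodes at each lattice point. Move node number $j$ at $z$ by an offset of size less than $1/10$ that depends only on $j$ and on $z$ modulo $4$. Join adjacent nodes by straight segments.

Choose these finitely many offsets in general position. Since $r\ge3$, any four distinct nodes whose lattice points differ by at most $3$ in each coordinate are then affinely independent. Hence segments without a common node are disjoint. Only finitely many local configurations occur, so such segments are at least a constant distance apart.

Dilate by a large constant integer $Q'$, round the nodes to lattice points, and replace each segment by a monotone lattice walk within bounded distance of it. Walks that replace segments without a common node remain disjoint. This proves assertion 2.

With $Q=10SQ'$, the distance bound and the upper length bound in assertion 1 follow from the construction. The lower length bound holds because a new walk passes, in order, within $Q/4$ of the dilates of all successive lattice points of the old walk. ∎
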